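# Wide Neural Networks Trained by Weight Permutation Follow Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation training fits a network by rearranging its initial weights. Its standard algorithm, LaPerm, performs about as well as Adam in experiments, but the available theory shows only that good permutations exist, and only for functions of one variable. We prove that at large width the algorithm reproduces gradient training. For deep networks of width $n$ in the feature-learning regime, LaPerm and row-centered SGD or Adam compute the same features and outputs over any fixed number of steps, up to an error $n^{-1/8}\operatorname{polylog} n$. With rounded sort keys, each permutation realizes its gradient update for polynomially many steps, in any architecture. We characterize the initial distributions for which sorting realizes small updates, and give a sparse algorithm that also handles binary and quantized weights. Finally, we prove that permutation training of a ReLU network learns every continuous function, in every dimension.

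## 1. Introduction

Qiu and Suda (2020) found that deep networks can be trained without changing any weight value. Their algorithm, *lookahead permutation* (LaPerm), takes a few steps of an ordinary optimizer. It then discards the new values and rearranges the initial weights of each neuron into the same order. On image classification this is competitive with Adam, and the idea has been taken up in fixed-weight hardware (Kosuge et al., 2021).

Cai, Chen and Qiao (2025) gave the first theory for the method. They proved that permuting the outer weights of a shallow ReLU network can approximate any continuous function on an interval. Their permutation is constructed from the target, so the result does not say what training will find. They left open higher dimensions, the characterization of suitable initializations, and algorithms without an inner loop. Behind these questions is the one raised by the original experiments: why does permutation training behave like unconstrained training?

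We answer this question for wide networks. A gradient update of an $n\times n$ matrix can change the network substantially while changing each entry only slightly. The update is also determined by far fewer than $n^2$ numbers. We show that such an update, however it depends on the weights, nearly preserves the histogram of a typical row, apart from a shift. Sorting therefore removes the shift and almost nothing else.

Our main results are as follows.

1. Sorting realizes all small updates of low complexity simultaneously. An explicit condition on the initial distribution is necessary and sufficient for this (Theorem 2.1).
2. With rounded sort keys, the same holds for polynomially many consecutive, adaptively chosen updates, in any architecture (Theorem 2.2).
3. In the feature-learning regime, LaPerm follows centered SGD or Adam in every layer of a deep network. A new algorithm does the same for every nondegenerate centered sub-Gaussian initialization, while moving a vanishing fraction of the weights (Theorem 2.3).
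4. Permutation training learns every continuous function in every dimension. On the standard random-feature classes, polynomial width and time suffice (Theorem 2.4).

### 1.1. Related works

The closest works are the two just discussed. We know of no earlier convergence or learning guarantee for LaPerm. Strong lottery ticket theorems (Malach et al., 2020) also keep the weight values fixed, but they concern pruning and assert existence. For binary weights, stochastic rounding goes back to Courbariaux et al. (2015), and a kernel limit was studied by Zhang et al. (2022). Our sparse algorithm borrows the idea of unbiased rounding, with the added requirement that every row keep its values exactly.

We use the maximal update parametrization of Yang and Hu (2021). Our description of training is a restricted form of the tensor programs of Yang and Littwin (2023), although we do not use their limit theorems. The row centering that appears in our limit is known as gradient centralization (Yong et al., 2020).

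Several proof ideas have earlier sources. Sorting is one-dimensional optimal transport (Bobkov and Ledoux, 2019). Transferring exponential estimates from a reference measure to a dynamics is classical in hydrodynamic limits (Guo et al., 1988). Han and Niles-Weed (2024) use permanents to compare random permutations with independent samples. Leave-one-out arguments for gradient methods appear in Ma et al. (2020). The optimization part of Theorem 2.4 follows the online analysis of wide networks by Cao and Gu (2019).

### 1.2. Outline

Section 2 gives the setting, the theorems and the proof ideas. Section 3 contains the proofs. Section 4 relates the results to reported experiments, Section 5 discusses their limits, and Section 6 concludes.

## 2. Notations and main results

For a vector or array, $\|X\|_p$ is the $p$-th root of the **average** of the $p$-th powers of the absolute entries. Likewise, $\langle X,Y\rangle$ is the average of the entrywise products. The array $X^\circ$ is obtained by subtracting from each row its mean. For an $n\times n$ matrix put
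$$\|X\|_{\rm sp}=n^{-1/2}\|X\|_{\rm op}\le \sqrt n\,\|X\|_2 .$$

Initial weights are independent with law $\mu$. Throughout, $\mu$ is sub-Gaussian with mean zero and variance one, and $F$ is its distribution function. We call $\mu$ *regular* if it has a density of bounded variation. The normal and uniform laws used in the Xavier and He initializations are regular. Constants $C$ may depend on $\mu$ and may change from line to line.

### 2.1. Neural network architecture

A *training program* starts from a fixed number of independent $n\times n$ weight matrices and a fixed number of deterministic vectors in $\mathbb R^n$. These vectors satisfy $\|z\|_2\le C$ and $\|z\|_\infty\le C\log n$. Random vectors independent of the matrices are handled by conditioning.

The program is a finite list of instructions that does not depend on $n$. Below, $y,y',z^a$ are vectors already computed and $W$ is the current value of one of the matrices.

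- **(I1)** Compute $z=\sigma(z^1,\dots,z^k)$ or $z=\varphi(y)\odot y'$ coordinatewise, where $\sigma$ is Lipschitz and $\varphi$ is bounded and Lipschitz.
- **(I2)** Compute $z=\sum_a c_a(S)z^a$, where $S=(\langle z^a,z^b\rangle)_{a,b}$ and each $c_a$ is locally Lipschitz.
- **(I3)** Compute $z=n^{-1/2}Wy$ or $z=n^{-1/2}W^{\mathsf T}y$.
- **(I4)** Update $W_{ij}\leftarrow W_{ij}+n^{-1/2}Q\big((z^a_iz^b_j)_{a,b}\big)$, where $Q$ is Lipschitz.
- **(I5)** *Synchronize* $W$, in one of the ways defined in Section 2.2.

For example, consider a network with any input dimension and any depth $L$:
$$z^l=n^{-1/2}W^lx^{l-1},\qquad x^l=\sigma(z^l),\qquad f=\langle a,x^L\rangle,$$
where $x^0$ is the output of the input layer. Backpropagation computes
$$u^L=\sigma'(z^L)\odot a,\qquad u^{l-1}=\sigma'(z^{l-1})\odot n^{-1/2}(W^l)^{\mathsf T}u^l .$$
An SGD step with rate $\lambda$ for a loss $\ell$ adds $-\lambda n^{-1/2}\ell'(f)\,u^l(x^{l-1})^{\mathsf T}$ to $W^l$. This is the maximal update parametrization, in which hidden features move by order one. It is a training program if $\sigma'$ is bounded and Lipschitz and $\ell'$ is locally Lipschitz. The activations tanh, softplus, GELU and SiLU all qualify.

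Minibatches and momentum fit (I4). So does Adam with a positive stabilizing constant $\epsilon_0$. Indeed, at a fixed step its update is $m/(\sqrt v+\epsilon_0)$, where $m$ is a linear function and $\sqrt v$ is a norm of the past gradients, and this quotient is Lipschitz. Residual connections, layer normalization with a stabilizing constant, and attention over a fixed number of tokens are expressed by (I2). Vector parameters may be frozen or trained freely; see also Remark 2.

### 2.2. Permutation and corresponding properties

Let $W_0$ be an array of $N\ge3$ initial weights, arranged in rows of length $m$. Let $\mathcal O$ be the set of arrays obtained by permuting within each row, and put
$$d_p(Y)=\min_{P\in\mathcal O}\|Y-P\|_p .$$
LaPerm permutes the incoming weights of each neuron, so in a network $m=n$ and $N=n^2$. Permuting a whole layer is the case $m=N$.

**Definition 2.1.** The array $\Pi(Y)\in\mathcal O$ has each row in the same order as the corresponding row of $Y$. Ties are broken uniformly at random, with fresh randomness at each use. For $h>0$, the map $\Pi_h$ first replaces each entry of $Y$ by the midpoint of its cell $[kh,(k+1)h)$ and then applies $\Pi$. We set $\Pi_0=\Pi$.

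Only the sort keys are rounded in $\Pi_h$. The weights keep their exact values.

**Lemma 2.1.** *If $c$ is constant on each row and $1\le p\le\infty$, then*
$$\|\Pi_h(Y)-(Y-c)\|_p\le d_p(Y-c)+h. \tag{1}$$
*Moreover, $d_1(Y)$ is the average over rows of $\int|F_y-F_w|\,dx$, where $F_y$ and $F_w$ are the empirical distribution functions of the corresponding rows of $Y$ and $W_0$.*

*Proof.* On the line, the monotone matching minimizes every $\ell^p$ cost, and its $\ell^1$ cost is the stated integral (Bobkov and Ledoux, 2019). Let $\tilde Y$ be the rounded array. Subtracting $c$ does not change its order, so $\Pi_h(Y)$ is a nearest point of $\mathcal O$ to $\tilde Y-c$. Now use $\|\tilde Y-Y\|_\infty\le h/2$ twice. ∎

In particular, for $P\in\mathcal O$, the error $E=\Pi_h(P+\delta)-P-\delta^\circ$ satisfies
$$\|E\|_\infty\le2\|\delta\|_\infty+h,\qquad \|E\|_2^2\le\|E\|_\infty\|E\|_1. \tag{2}$$

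We also introduce a second way to permute.

**Definition 2.2 (Sparse reshuffling with rate $\rho\in(0,1]$).** Let $w\in\mathbb R^n$ be a row with mean $\bar w$, variance $v>0$, and $M=\max_k|w_k-\bar w|$. Constant rows are left alone. Given a proposed update of $w$, do the following.

1. Clip its entries to $[-\rho v/(2M),\rho v/(2M)]$ and subtract their mean. Call the result $\delta$.
2. Mark each position independently with probability $\rho$.
3. At each marked position $j$, independently draw an index $k$ with probability $\frac1n\big(1+\frac{\delta_j(w_k-\bar w)}{\rho v}\big)$, and give $j$ the label $y_j=w_k$.
4. Permute the marked weights among themselves into the order of their labels.

The probabilities in step 3 are nonnegative because $|\delta_j|M\le\rho v$.

A training program can now be run in four ways, which differ only in (I5).

| Run | Synchronization |
|---|---|
| Plain | Do nothing. |
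| Centered | $W\leftarrow W_0+(W-W_0)^\circ$ |
| LaPerm | $W\leftarrow\Pi(W)$ |
| Sparse | Reshuffle the rows held at the previous synchronization, independently, using the update accumulated since then. |

Permutations preserve row sums, so the centered run is the natural comparison. If every SGD step is followed by a synchronization, it is exactly SGD with gradient centralization.

### 2.3. Weight configuration and main theorems

A set $\mathcal D$ of arrays, or of sequences of arrays, has *entropy at most $H$* if it has a subset of at most $e^H$ points that is $N^{-3}$-dense in the maximum norm.

Gradient updates have small entropy. In any architecture that uses an $n\times n$ matrix through matrix–vector products, its gradient is a sum of outer products. Suppose a whole run involves $r$ outer products, with factors in $[-n^c,n^c]^n$. Suppose also that the updates are a fixed $n^c$-Lipschitz function of these factors, as they are for SGD and Adam. Placing a grid on the factors gives
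$$H\le C_c\,rn\log n. \tag{3}$$

The relevant property of the initialization is an integrated form of Zygmund's modulus of smoothness:
$$\omega(\varepsilon)=\sup_{0<s\le\varepsilon}\int_{\mathbb R}|F(x+s)-2F(x)+F(x-s)|\,dx .$$
We call $\mu$ *compatible with sorting* if, for a single row $w$ of length $m$,
$$\lim_{\varepsilon\to0}\ \limsup_{m\to\infty}\ \sup_{\|\delta\|_\infty\le\varepsilon}\ \varepsilon^{-1}\,\mathbb E\|\Pi(w+\delta)-w-\delta^\circ\|_2=0 .$$

**Theorem 2.1 (One permutation).** *Let $\mathcal D$ be a deterministic set of arrays with entries bounded by $\varepsilon\le1$ and entropy at most $H$. Put*
$$\kappa_0=\frac{\omega(2\varepsilon)}{\varepsilon}+\frac1{\sqrt{m\varepsilon}}+\sqrt{\frac{H+\log N}{N}} .$$
*With probability at least $1-1/N$, for all $\delta\in\mathcal D$ the error $E=\Pi(W_0+\delta)-W_0-\delta^\circ$ satisfies*
$$\|E\|_1\le C\varepsilon\kappa_0,\qquad\|E\|_2\le C\varepsilon\sqrt{\kappa_0}.$$
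*The law $\mu$ is compatible with sorting if and only if $\omega(\varepsilon)=o(\varepsilon)$. Every law with a density is compatible, and no law with an atom is. For regular laws, $\omega(\varepsilon)\le C\varepsilon^2$.*

The bound is uniform over $\mathcal D$, so the update may depend on the weights in any way. Iterating it by the triangle inequality doubles the accumulated error at each synchronization. The next theorem removes this exponential growth.

**Theorem 2.2 (Many permutations).** *Let $\mu$ be regular and $0<h\le\varepsilon\le1$. Let*
$$W_t=\Pi_h(W_{t-1}+\delta_t),\qquad t=1,\dots,T,$$
*where $\delta_t$ is chosen by any rule before the ties of step $t$ are broken. Suppose $(\delta_1,\dots,\delta_T)$ lies in a deterministic set with entries bounded by $\varepsilon$ and entropy at most $H$. Put*
$$\kappa=\frac h\varepsilon+\left[T\Big(\varepsilon+\frac{\log N}{\sqrt{mh}}\Big)+\frac HN\right]^{1/2}.$$
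*With probability at least $1-C/N$, every error $E_t=W_t-W_{t-1}-\delta_t^\circ$ satisfies*
$$\|E_t\|_1\le C\varepsilon\kappa,\qquad\|E_t\|_2\le C\varepsilon\sqrt\kappa .$$

Here $\delta_t$ may be the sum of several inner steps. At the feature-learning scale $\varepsilon=n^{-1/2}$, fix a small $c>0$ and take $h=n^{-1/2-c}$. By (3), $\kappa\to0$ whenever $T\le n^{1/4-c}$ and $r\le n^{1-c}$. No smoothness of the network or the loss is assumed.

We next compare entire training runs.

**Theorem 2.3 (Permutation training follows gradient training).** *Fix a training program. There are constants $K_0,K$ such that, for large $n$, each comparison below satisfies*
$$\max_z\|z-z'\|_2\le n^{-1/8}(\log n)^K \tag{4}$$
*with probability at least $1-1/n$. The maximum is over all vectors $z$ computed in one run, and $z'$ is the corresponding vector in the other. The same bound holds for their inner products, including the network outputs.*

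*(a) For regular $\mu$, compare the LaPerm run with the centered run.*

*(b) For any $\mu$, compare the sparse run at rate $\rho=n^{-1/2}(\log n)^{K_0}$ with the centered run. In this case each synchronization also moves at most $n^{3/2}(\log n)^K$ of the $n^2$ weights.*

*(c) For regular symmetric $\mu$, store each matrix as $W=V\operatorname{diag}(s)$, where $s$ is a frozen vector of independent random signs, and synchronize by sorting $V$. Compare this run with the plain run.*

**Remark 1.** Part (c) removes the centering by giving each input of a layer a fixed sign. Centering is also immaterial when a layer acts on mean-subtracted inputs, as after layer normalization. Adding a constant to a row then changes neither the network function nor its gradients.

**Remark 2.** Input and output weights can be trained by permutation too. Write each vector parameter as $n^{-1/2}We$, where $e$ is fixed, has mean zero and satisfies $\|e\|_2=1$. The SGD update $-\lambda n^{-1/2}ue^{\mathsf T}$ of $W$ is centered and changes the parameter by exactly $-\lambda u$. Theorem 2.3 therefore covers networks in which all layers learn and every trainable weight is only permuted.

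**Remark 3.** The exponent $3/2$ in (b) cannot be lowered by a method that realizes the updates in spectral norm. Let $\delta=n^{-1/2}uv^{\mathsf T}$ for sign vectors $u,v$, and let the weights be bounded by $M$. If a rearrangement $P'$ of $P$ changes $s$ entries and $\|P'-P-\delta\|_{\rm sp}\le1/2$, then
$$2Ms\ge u^{\mathsf T}(P'-P)v\ge n^{3/2}/2 .$$

The last theorem is a learning guarantee for ReLU networks on the unit ball $\mathbb B\subset\mathbb R^d$. Following Rahimi and Recht (2008), let $\mathcal F_R$ consist of the functions
$$f^*(x)=\mathbb E\big[\gamma(u,b)\operatorname{ReLU}(u\cdot x+b)\big],\qquad (u,b)\sim\mathcal N(0,I_{d+1}),\quad|\gamma|\le R .$$
The union of these classes is dense in $C(\mathbb B)$. Indeed, single ReLU units span a dense subspace (Leshno et al., 1993), and each unit is a uniform limit of averages over shrinking balls of parameters.

For even $n$, draw $n/2$ such pairs $(u_j,b_j)$ and $n$ random signs $a_i$, all independent and frozen. Put
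$$\phi_j(x)=-\phi_{j+n/2}(x)=\operatorname{ReLU}(u_j\cdot x+b_j),\qquad f_W(x)=n^{1/4}\big\langle a,\operatorname{ReLU}(n^{-1/2}W\phi(x))\big\rangle .$$
Start from a standard Gaussian $W_0$. Given examples $(x_t,y_t)\in\mathbb B\times\mathbb R$, run LaPerm with period one:
$$W_t=\Pi_h\Big(W_{t-1}-R\sqrt{n/T}\;\nabla_W\big|f_{W}(x_t)-y_t\big|\Big|_{W=W_{t-1}}\Big). \tag{5}$$
The derivatives of ReLU and of the absolute value at zero are taken to be zero.

**Theorem 2.4 (Universal learning).** *There is an absolute constant $K$ with the following property. Let $d,R,T\ge1$, $f^*\in\mathcal F_R$, $n\ge(2dRT)^K$ and $h=n^{-5/6}$. For any rule that chooses the examples adaptively, with probability at least $1-1/n$,*
$$\frac1T\sum_{t=1}^T|f_{W_{t-1}}(x_t)-y_t|\le\frac1T\sum_{t=1}^T|f^*(x_t)-y_t|+\frac{4R}{\sqrt T}.$$
*For exact sorting, $h=0$, the same holds when $n\ge(2^TdR)^K$.*

For independent examples, the left side is the average error on points not yet seen. For a continuous target $f$, we may instead let $x_t$ maximize $|f_{W_{t-1}}-f|$ and set $y_t=f(x_t)$. Some iterate then satisfies
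$$\|f_{W_t}-f\|_{C(\mathbb B)}\le\|f^*-f\|_{C(\mathbb B)}+4R/\sqrt T .$$
Thus the training algorithm itself achieves universal approximation in every dimension.

### 2.4. Proof ideas

The argument has three steps.

1. A centered update that is independent of the weights changes their histogram only to second order. Exceptions are exponentially unlikely in the number of weights, so a union bound covers all updates of small entropy.
2. After training begins, the arrangement of the weights is no longer uniformly random. Brégman's inequality shows that one synchronization multiplies its maximal probability by only $e^{o(N)}$. The exponential estimate from step 1 survives many such losses.
3. A leave-one-out argument shows that no neuron carries a large forward or backward signal in the unconstrained run. This makes training stable under the small errors introduced by permutation.

## 3. Dynamics of permutation-trained networks

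We use the inequalities of Hoeffding, Bernstein and McDiarmid, together with the following published results.

- **Brégman (1973).** A square zero–one matrix with positive row sums $r_j$ has permanent at most $\prod_j(r_j!)^{1/r_j}$.
- **Vershynin (2018, Theorem 4.4.5).** An $n\times n$ matrix with independent entries of law $\mu$ satisfies $\|W_0\|_{\rm sp}\le C$ with probability at least $1-2e^{-n}$.
- **Matrix Bernstein inequality (Tropp, 2012).** Suppose an $n\times n$ matrix has independent centered entries, bounded by $b$ and with variances at most $v$. Its operator norm is at most $C(\sqrt{vn\log n}+b\log n)$ with probability at least $1-n^{-2}$.
- **Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990).** The empirical distribution function of $n$ independent samples is uniformly within $t$ of the true one with probability at least $1-2e^{-2nt^2}$.

### 3.1. Proof of Theorem 2.1

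**Lemma 3.1.** *Let $\delta$ be deterministic with $\|\delta\|_\infty\le\varepsilon\le1$, and put $X=d_1(W_0+\delta^\circ)$. Then, for every $\theta>0$,*
$$\mathbb EX\le\beta:=\tfrac32\,\omega(2\varepsilon)+C\sqrt{\varepsilon/m},\qquad \mathbb P(X>\beta+\varepsilon\theta)\le e^{-N\theta^2/2}.$$

*Proof.* By Lemma 2.1, $X$ is the average over rows of $\int|G|\,dx$, where
$$G(x)=\frac1m\sum_{j=1}^m\big(\mathbf 1[w_j+\delta^\circ_j\le x]-\mathbf 1[w_j\le x]\big).$$
Put $a=2\varepsilon$, so that $|\delta_j^\circ|\le a$.

**a) Bound the mean of $G$.** Let $F_a$ be the convolution of $F$ with the kernel $(a-|s|)_+/a^2$. The kernel is even, so $\|F_a-F\|_{L^1}\le\omega(a)/2$. Also,
$$F_a''(x)=a^{-2}\big(F(x+a)-2F(x)+F(x-a)\big).$$
Taylor's formula with integral remainder therefore gives
$$\|F_a(\cdot-s)-F_a+sF_a'\|_{L^1}\le\omega(a)/2,\qquad|s|\le a .$$
Average this over $s=\delta^\circ_j$. The linear terms cancel. Replacing $F_a$ by $F$ costs at most $\omega(a)$, so $\|\mathbb EG\|_{L^1}\le\frac32\omega(a)$.

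**b) Bound its fluctuation.** Let $q(x)=\mu([x-a,x+a])$. Independence gives $\operatorname{Var}G(x)\le q(x)/m$. By Cauchy–Schwarz,
$$\int\sqrt{q}\,dx\le\Big(\pi\int(1+x^2)q(x)\,dx\Big)^{1/2}\le C\sqrt\varepsilon .$$
Together with a), this proves $\mathbb EX\le\beta$.

**c) Prove concentration.** The $j$-th difference of indicators has $L^1$ norm $|\delta_j^\circ|$, whatever the value of $w_j$. Changing one weight thus changes $X$ by at most $2|\delta^\circ_{ij}|/N$. Since $\sum_{ij}|\delta^\circ_{ij}|^2\le N\varepsilon^2$, McDiarmid's inequality gives the tail bound. ∎

*Proof of Theorem 2.1.*

**a) Prove the uniform estimate.** If $\varepsilon<1/m$, then $\kappa_0\ge1$ and (2) suffices. Otherwise apply Lemma 3.1 to every point of the net, with $\theta^2=2(H+\log N)/N$. Passing from a net point to a nearby $\delta$ changes $d_1$ by at most $2N^{-3}\le2\sqrt{\varepsilon/m}$. Now (1) gives the bound on $\|E\|_1$, and (2) gives the bound on $\|E\|_2$.

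**b) Prove the criterion.** Lemma 3.1 and (2) give $\mathbb E\|E\|_2\le\sqrt{2\varepsilon\beta}$. Hence $\omega(\varepsilon)=o(\varepsilon)$ implies compatibility.

Conversely, let $m$ be even, and let half the entries of $\delta$ equal $\varepsilon$ and half equal $-\varepsilon$. By Jensen's inequality,
$$\mathbb E\|E\|_2\ge\mathbb E\|E\|_1\ge\|\mathbb EG\|_{L^1}=\frac12\int|F(x+\varepsilon)-2F(x)+F(x-\varepsilon)|\,dx .$$
Compatibility makes this integral $o(\varepsilon)$, and hence $\omega(\varepsilon)=o(\varepsilon)$.

**c) Check the examples.** If $\mu$ has density $p$, then
$$F(x+s)-2F(x)+F(x-s)=\int_0^s\big(p(x+t)-p(x+t-s)\big)\,dt .$$
The $L^1$ norm of this function is at most $s\|p-p(\cdot-s)\|_{L^1}$. This is $o(s)$ for every density, and at most $Cs^2$ for a density of bounded variation.

If $\mu$ has an atom of mass $\alpha$ at $x_0$, the second difference is at least $\alpha-\mu((x_0-2s,x_0))$ on the interval $(x_0-s,x_0)$. Thus $\omega(s)\ge(\alpha-o(1))s$. ∎

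### 3.2. Proof of Theorem 2.2

Put $\eta=N^{-3}$ and $\zeta=\log N/\sqrt{mh}$. By (2), we may assume $\kappa\le1$. Then $\zeta\le1$ and $\varepsilon\ge h\ge1/N$.

Let $\mathcal G$ be the event that all weights are bounded by $C\sqrt{\log N}$ and that, in every row and for every interval $J$,
$$\frac{\#\{j:w_j\in J\}}m\le\mu(J)+C\sqrt{\frac{\mu(J)\log N}m}+\frac{C\log N}m. \tag{6}$$
This event has probability at least $1-C/N$. To obtain (6), apply Bernstein's inequality to the intervals whose endpoints are $j/m$-quantiles of $\mu$. Any interval is contained in one of these with at most $2/m$ additional mass.

Condition on the set of values in each row. This determines $\mathcal O$ and whether $\mathcal G$ holds. The values are almost surely distinct, and the conditional law of $W_0$ is the uniform law $U$ on $\mathcal O$.

Let $I_k=[kh-\eta,(k+1)h+\eta]$. For an integer array $\mathbf k$, let $R(\mathbf k,\cdot)$ be the law on $\mathcal O$ obtained by sorting according to $\mathbf k$. For a fixed array $\delta$, define
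$$K_\delta(P,P')=\sum_{\mathbf k}\mathbf 1\big[P_{ij}+\delta_{ij}\in I_{k_{ij}}\text{ for all }i,j\big]\,R(\mathbf k,P').$$
The intervals overlap slightly. As a result, $K_\delta$ dominates the transition probabilities of $P\mapsto\Pi_h(P+\tilde\delta)$ for every $\tilde\delta$ with $\|\tilde\delta-\delta\|_\infty\le\eta$.

**Lemma 3.2.** *On $\mathcal G$, for all $\|\delta\|_\infty\le\varepsilon$ and $P'\in\mathcal O$,*
$$\sum_{P\in\mathcal O}U(P)K_\delta(P,P')\le e^{CN(\varepsilon+\zeta)}\,U(P').$$

*Proof.* Both sides factor over rows, so we consider one row.

**a) Bound the probability of a sequence of keys.** Let $r(k)$ be the largest number of weights in $I_k-s$, over $|s|\le\varepsilon$. Put
$$q(k)=\frac{r(k)+2+\log r(k)}m\quad\text{if }r(k)\ge1,\qquad q(k)=0\quad\text{otherwise}.$$
Consider the zero–one matrix that records which values may occupy position $j$ under the constraint $P_j+\delta_j\in I_{k_j}$. Its permanent counts the arrangements that meet all the constraints, and its $j$-th row sum is at most $r(k_j)$.

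The bounds $r!\le er^{r+1/2}e^{-r}$ and $e^x\le1+2x$ on $[0,1]$ give
$$e\,(r!)^{1/r}\le r+2+\log r .$$
Brégman's inequality and $m!\ge(m/e)^m$ now yield
$$U\big(P_j+\delta_j\in I_{k_j}\text{ for all }j\big)\le\prod_{j=1}^mq(k_j). \tag{7}$$

**b) Use symmetry.** The right side of (7) is unchanged when positions are permuted, and ties are broken uniformly. Hence $\sum_{\mathbf k}\prod_jq(k_j)R(\mathbf k,P')$ does not depend on $P'$. Its sum over $P'$ is $Z^m$, where $Z=\sum_kq(k)$. It therefore equals $Z^mU(P')$.

**c) Estimate $Z$.** At most $J_0=C\sqrt{\log N}/h$ integers $k$ have $r(k)>0$, and we sum only over these. Let $p$ be the density of $\mu$ and let $V$ be its total variation. Put $p_k=\sup_{|s|\le\varepsilon}\mu(I_k-s)$. Then
$$\sum_kp_k\le\int\sup_{|s|\le\varepsilon}p(x-s)\,dx+2\eta J_0\sup p\le1+2V\varepsilon+2\eta J_0V\le1+C\varepsilon .$$
In the second inequality we bounded the supremum by $p(x)$ plus the variation of $p$ on $[x-\varepsilon,x+\varepsilon]$. By (6) and Cauchy–Schwarz,
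$$Z\le1+C\varepsilon+C\sqrt{\frac{J_0\log N}m}+\frac{CJ_0\log N}m\le1+C(\varepsilon+\zeta).$$
Multiplying the bounds $Z^m$ over all rows finishes the proof. ∎

*Proof of Theorem 2.2.*

**a) Control the law of the weights.** Fix a sequence $(\delta'_t)$ in the net. Let $A_t$ be the event that $\|\delta_s-\delta'_s\|_\infty\le\eta$ for all $s\le t$. Conditionally on the row values, put
$$\nu_t(P)=\mathbb P(W_t=P,\ A_t).$$
The ties at step $t$ are broken after $\delta_t$ has been chosen. Therefore $\nu_t\le\nu_{t-1}K_{\delta'_t}$. Since $\nu_0=U$, Lemma 3.2 gives, on $\mathcal G$,
$$\nu_t\le e^{CNt(\varepsilon+\zeta)}U. \tag{8}$$

**b) Transfer the tail bound.** Let $\beta$ be as in Lemma 3.1. Apply (8), average over the row values, and then use that lemma for $W_0$. This gives
$$\mathbb P\Big(\mathcal G,\ A_T,\ d_1\big(W_{t-1}+(\delta_t')^\circ\big)>\beta+\varepsilon\theta\Big)\le\exp\big(CNT(\varepsilon+\zeta)-N\theta^2/2\big).$$
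Choose
$$\theta^2=2CT(\varepsilon+\zeta)+\frac{2(H+\log(NT))}N .$$
Summed over all times and all net points, these probabilities total at most $1/N$.

**c) Complete the proof.** The actual sequence of updates is within $\eta$ of some net point. Outside the exceptional events, (1) therefore gives
$$\|E_t\|_1\le\beta+\varepsilon\theta+2\eta+h .$$
We have $\theta\le C\kappa$, because $\log(NT)/N\le CT\zeta$. Regularity gives $\beta\le C\varepsilon(\varepsilon+\zeta)\le C\varepsilon\kappa$. Also $\eta\le h\le\varepsilon\kappa$. This proves the first bound, and (2) gives the second. ∎

### 3.3. Stability of training programs

In Sections 3.3–3.5, constants may depend on the program. We write $\Lambda$ for a quantity $C(\log n)^C$ that may increase from one occurrence to the next.

The *state* of a run consists of the vectors computed so far and the displacements $D=W-W_0$. It is *bounded* if all the quantities $\|z\|_2$, $\|D\|_{\rm sp}$ and $\|W_0\|_{\rm sp}$ are at most a constant. The *distance* between two states is the largest of the quantities $\|z-z'\|_2$ and $\|D-D'\|_*$. The norm $\|\cdot\|_*$ may be chosen as either $\sqrt n\|\cdot\|_2$ or $\|\cdot\|_{\rm sp}$.

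**Lemma 3.3.** *Instructions (I1)–(I4) and centering preserve boundedness, with a larger constant. Suppose two states are bounded and the vectors of the first satisfy $\|z\|_\infty\le\Lambda$. Then each of these instructions multiplies their distance by at most $\Lambda$. For (I3), this last statement assumes that the initial matrices agree.*

*Proof.* Boundedness is immediate for (I1) and (I3). In (I2), the Gram matrix stays in a compact set, on which the coefficients are bounded and Lipschitz. An increment in (I4) has $\sqrt n\|\cdot\|_2\le C$, because $\|uv^{\mathsf T}\|_2=\|u\|_2\|v\|_2$. Centering is right multiplication by an orthogonal projection, so it contracts both matrix norms.

The same observations give constant Lipschitz bounds for every instruction except the product in (I1). For that product,
$$\|\varphi(y)\odot u-\varphi(y')\odot u'\|_2\le C\|u\|_\infty\|y-y'\|_2+C\|u-u'\|_2 .\qquad∎$$

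**Lemma 3.4.** *With probability at least $1-Cn^{-2}$, the plain and centered runs have bounded states and satisfy throughout*
$$\|z\|_\infty\le\Lambda,\qquad\|D\|_\infty\le\Lambda n^{-1/2}. \tag{9}$$

*Proof.* Fix one of the two runs. For each $i$, repeat it with row $i$ and column $i$ of every initial matrix set to zero. Mark the quantities in this run by a superscript $(i)$.

Zeroing a row and a column does not increase the operator norm. By Lemma 3.3, all $n+1$ runs are bounded with probability at least $1-Ce^{-n}$.

Each $y^{(i)}$ is independent of the deleted entries. Sub-Gaussian tails and a union bound give, with probability at least $1-Cn^{-2}$,
$$|n^{-1/2}(W_0y^{(i)})_i|\le C\sqrt{\log n}\,\|y^{(i)}\|_2 \tag{10}$$
for every $i$ and every multiplication in the program. The same holds for transposes.

We prove by induction over the instructions that (9) holds and that the run is within distance $\Lambda n^{-1/2}$ of run $(i)$, for every $i$. For instructions other than (I3), the bounds (9) follow directly, and Lemma 3.3 controls the distance.

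Now let $z=n^{-1/2}(W_0+D)y$. The transposed case is identical. By (10) and the induction hypothesis,
$$|n^{-1/2}(W_0y)_i|\le C\sqrt{\log n}+\sqrt n\,\|W_0\|_{\rm sp}\|y-y^{(i)}\|_2\le\Lambda. \tag{11}$$
Also $|n^{-1/2}(Dy)_i|\le\sqrt n\|D\|_\infty\|y\|_1\le\Lambda$. Thus $\|z\|_\infty\le\Lambda$.

For the distance, write
$$z-z^{(i)}=n^{-1/2}\Big[(W_0-W_0^{(i)})y+(D-D^{(i)})y+(W_0^{(i)}+D^{(i)})(y-y^{(i)})\Big].$$
The last two terms contribute at most $\Lambda n^{-1/2}$ in $\|\cdot\|_2$. In the first term, coordinate $i$ is bounded by (11). The other coordinates form $y_i$ times part of a column of $n^{-1/2}W_0$, and this column has Euclidean length at most $C$. The first term therefore has Euclidean length at most $\Lambda$, so it too contributes at most $\Lambda n^{-1/2}$. The number of instructions is fixed, which completes the induction. ∎

### 3.4. The error of sparse reshuffling

**Lemma 3.5.** *Reshuffle the rows of an $n\times n$ matrix $P$ at rate $\rho\ge n^{-1/2}$. Suppose the rows are nonconstant and $\|P^\circ\|_\infty\le M$. Let $\delta$ be the clipped and centered update, and let $P'$ be the result. With probability at least $1-Cn^{-2}$, at most $2\rho n^2$ positions are marked and*
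$$\|P'-P-\delta\|_{\rm sp}\le\rho\|P\|_{\rm sp}+CMn^{-1/2}(\rho n)^{3/4}\log n .$$

*Proof.* Let $Y$ contain the labels at the marked positions and agree with $P$ elsewhere.

**a) Compare $Y$ with $P+\delta$.** In a row $w$, the label at a marked position $j$ has mean $\bar w+\delta_j/\rho$. Hence
$$\mathbb EY=P+\delta-\rho P^\circ .$$
The entries of $Y$ are independent. Each lies in an interval of length $2M$ and has variance at most $4\rho M^2$. The matrix Bernstein inequality gives
$$\|Y-\mathbb EY\|_{\rm op}\le CM\sqrt{\rho n\log n}.$$

**b) Compare $P'$ with $Y$.** In one row, the monotone matching of the marked entries gives
$$\sum_j|P'_j-y_j|=\int|S(x)|\,dx,\qquad S(x)=\sum_j\big(\mathbf 1[y_j\le x]-\mathbf 1[w_j\le x]\big).$$
Since $\sum_j\delta_j=0$, the laws of the $n$ possible labels average to the empirical law of $w$. Thus $\mathbb ES(x)=0$. The summands are independent and bounded by one, and their variances total at most $\rho n$.

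The function $S$ can jump only at the $n$ values $w_k$, and it vanishes outside an interval of length $2M$. Bernstein's inequality and a union bound show that every absolute row sum of $P'-Y$ is at most $CM\sqrt{\rho n\log n}$.

With the required probability, every column has at most $2\rho n$ marked positions. Every absolute column sum is then at most $4M\rho n$. The operator norm is at most the geometric mean of the largest row and column sums, so
$$\|P'-Y\|_{\rm op}\le CM(\rho n)^{3/4}\log n .$$
Combining this with a) proves the lemma. ∎

### 3.5. Proof of Theorem 2.3

Work on the event of Lemma 3.4. Unprimed quantities belong to the unconstrained run, and primed quantities to the permutation run.

We show by induction that their distance is at most $\Lambda n^{-1/8}$. For large $n$, this also keeps the permutation run bounded. Lemma 3.3 handles (I1)–(I4), so only synchronization remains.

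**a) LaPerm.** Use $\|\cdot\|_*=\sqrt n\|\cdot\|_2$. Just before a given synchronization, the displacement $D$ of the centered run is a fixed function of the vectors computed so far. This function is built from the increments (I4) and from centering.

Let these vectors range freely over $[-\Lambda,\Lambda]^n$. We obtain a deterministic set $\mathcal D$ that contains $D$. Its entries are bounded by $\varepsilon=\Lambda n^{-1/2}$, and its entropy is at most $Cn\log n$ by (3). Theorem 2.1 applies with $\kappa_0\le Cn^{-1/4}$ and gives
$$d_2(W_0+D^\circ)\le\Lambda n^{-5/8}.$$
By (1) and the triangle inequality,
$$\|\Pi(W_0+D')-(W_0+D^\circ)\|_2\le d_2(W_0+D^\circ)+2\|D'-D\|_2. \tag{12}$$
Multiplying by $\sqrt n$ closes the induction.

**b) Sparse reshuffling.** Use $\|\cdot\|_*=\|\cdot\|_{\rm sp}$. With probability at least $1-Cn^{-2}$, all initial rows have $v\ge1/2$ and $M\le C\sqrt{\log n}$. Permutations preserve these quantities.

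Let $P,P'$ be the weights in the two runs just after the previous synchronization, or initially if there was none. Let $\delta,\delta'$ be the updates accumulated since then. These updates are sums of increments (I4), so (9) and the induction hypothesis give
$$\|P-P'\|_{\rm sp}+\sqrt n\|\delta-\delta'\|_2\le\Lambda n^{-1/8},\qquad\|\delta\|_\infty\le\Lambda n^{-1/2}.$$
The last bound involves only the centered run. We can therefore choose $K_0$ so large that clipping leaves $\delta$ unchanged.

Clipping and centering are contractions in $\|\cdot\|_2$. Hence the clipped and centered version of $\delta'$ is within $\Lambda n^{-1/8}$ of $\delta^\circ$ in $\|\cdot\|_{\rm sp}$. The centered run moves to $P+\delta^\circ$. Applied conditionally on the past, Lemma 3.5 shows that reshuffling adds an error of at most $\Lambda n^{-1/8}$. It also bounds the number of moved weights.

**c) Frozen signs.** Use the norm from a), and write $\Sigma=\operatorname{diag}(s)$. Since $\mu$ is symmetric, $W_0=V_0\Sigma$ is independent of $s$, and so is the plain run.

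By (9) and Hoeffding's inequality, every row mean of $D\Sigma$ is at most $\Lambda/n$ in absolute value, with probability at least $1-Cn^{-2}$. Conditionally on $s$, the entries of $V_0$ are independent with law $\mu$. Apply the argument of a) to $V_0$ and the set $\mathcal D\Sigma$. We obtain
$$\|\Pi(V_0+D'\Sigma)-(V_0+D\Sigma)\|_2\le\Lambda n^{-5/8}+2\|D'-D\|_2+\Lambda/n .$$
Multiplication by $\Sigma$ preserves the norms, so the induction closes.

In each case, we used a fixed number of exceptional events, each of probability $O(n^{-2})$. This proves (4). The statement about inner products follows from boundedness and Cauchy–Schwarz. ∎

### 3.6. Proof of Theorem 2.4

Write $X\lesssim Y$ when $X\le(2dRT\log n)^CY$ for an absolute constant $C$. Put
$$z^0(x)=n^{-1/2}W_0\phi(x),\qquad \gamma_j=-\gamma_{j+n/2}=\gamma(u_j,b_j).$$

**a) Control the initialization.** Let $\mathcal N$ be an $n^{-3}$-net of $\mathbb B$ with at most $(3n^3)^d$ points. Gaussian tails, Bernstein's inequality and a union bound give the following with probability at least $1-Cn^{-2}$. All Gaussian parameters are $\lesssim1$ in absolute value, and
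$$\tfrac14\le\|\phi(x)\|_2^2\le2,\qquad\|\phi(x)\|_\infty\lesssim1,\qquad|\langle\gamma,\phi(x)\rangle-f^*(x)|\lesssim n^{-1/2}. \tag{13}$$
Here we used $\mathbb E\|\phi(x)\|_2^2=(1+|x|^2)/2$. The bounds are obtained first on $\mathcal N$, with room to spare, and extend to $\mathbb B$ by Lipschitz continuity.

Given $\phi$, the coordinates of $z^0(x)$ are independent centered Gaussians of variance $\|\phi(x)\|_2^2$, and they are independent of $a$. Apply sub-Gaussian concentration and the Dvoretzky–Kiefer–Wolfowitz inequality. Except with probability $Cn^{-2}$, for all $x\in\mathcal N$ and $\tau>0$,
$$|f_{W_0}(x)|\lesssim n^{-1/4},\qquad\Big|\frac{\#\{i:z_i^0(x)>0\}}n-\frac12\Big|\lesssim n^{-1/2},\qquad\frac{\#\{i:|z_i^0(x)|\le\tau\}}n\lesssim\tau+n^{-1/2}. \tag{14}$$

**b) Control the permutation errors.** Let $\lambda=R/\sqrt T$ and $\xi_t=\operatorname{sign}(f_{W_{t-1}}(x_t)-y_t)$. Let $\chi_{t,i}\in\{0,1\}$ indicate whether unit $i$ is active at $x_t$ under $W_{t-1}$. The update in (5) is
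$$\delta_t=-\lambda n^{-3/4}\xi_t\Psi_t,\qquad(\Psi_t)_{ij}=a_i\chi_{t,i}\phi_j(x_t).$$
It has rank one, and its rows sum to zero. Define
$$\Theta_t=n^{3/4}(W_t-W_0),\qquad D_t=-\lambda\sum_{s\le t}\xi_s\Psi_s .$$

Condition on $\phi$ satisfying (13). Let $B\ge1$, with $B\lesssim1$, bound its entries, and put $\varepsilon=\lambda Bn^{-3/4}$. For large $K$ we have $h\le\varepsilon\le1$. By (3), the possible update sequences lie in a set of entropy $H\lesssim n$.

For $h=n^{-5/6}$, Theorem 2.2 applies with $\kappa\lesssim n^{-1/24}$. Summing its errors and using (2), we obtain
$$\|\Theta_t-D_t\|_1\lesssim e_n,\qquad\|\Theta_t\|_\infty\lesssim1, \tag{15}$$
with $e_n=n^{-1/24}$.

For $h=0$, apply Theorem 2.1 to the set of all possible partial sums of the updates. It gives $\kappa_0\lesssim n^{-1/8}$. Iterating the $\ell^1$ version of (12) proves (15) with $e_n=2^Tn^{-1/8}$.

**c) Linearize the network.** Let $x'\in\mathcal N$ be nearest to $x_t$. Then $\|z^0(x_t)-z^0(x')\|_\infty\lesssim n^{-2}$. By (13) and (15), every current preactivation at $x_t$ is within some $\tau\lesssim n^{-1/4}$ of $z_i^0(x')$.

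Thus $\chi_{t,i}$ can differ from $\mathbf 1[z_i^0(x')>0]$ only when $|z_i^0(x')|\le\tau$. By (14), this concerns a fraction $\lesssim n^{-1/4}$ of the units.

The homogeneity of ReLU gives the exact identity
$$f_{W_{t-1}}(x_t)=\langle\Theta_{t-1},\Psi_t\rangle+n^{1/4}\langle a\odot\chi_t,z^0(x_t)\rangle .$$
The last term differs from $f_{W_0}(x')$ by $\lesssim n^{1/4}\tau n^{-1/4}+n^{-1}$. By (14), it is therefore $\lesssim n^{-1/4}$ in absolute value.

Now put $\Theta^*=2a\gamma^{\mathsf T}$, so that $\|\Theta^*\|_2\le2R$. We have
$$\langle\Theta^*,\Psi_t\rangle=2\|\chi_t\|_1\,\langle\gamma,\phi(x_t)\rangle .$$
By (13) and (14), this differs from $f^*(x_t)$ by $\lesssim n^{-1/4}$. Since $\|\Psi_t\|_\infty\lesssim1$, we conclude from (15) that
$$\big|f_{W_{t-1}}(x_t)-f^*(x_t)-\langle D_{t-1}-\Theta^*,\Psi_t\rangle\big|\lesssim e_n. \tag{16}$$
For a large enough absolute constant $K$, the assumed width makes the left side at most $R/\sqrt T$ in both cases.

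**d) Sum the losses.** Expand $\|D_t-\Theta^*\|_2^2$ and sum over $t$. Using $D_0=0$ and $\|\Psi_t\|_2^2\le2$, we get
$$\sum_{t=1}^T\xi_t\langle D_{t-1}-\Theta^*,\Psi_t\rangle\le\frac{\|\Theta^*\|_2^2}{2\lambda}+\lambda T\le3R\sqrt T .$$
Convexity of the absolute value gives
$$|f_{W_{t-1}}(x_t)-y_t|-|f^*(x_t)-y_t|\le\xi_t\big(f_{W_{t-1}}(x_t)-f^*(x_t)\big).$$
Together with (16), these inequalities bound the total excess loss by $4R\sqrt T$. The exceptional events have total probability at most $Cn^{-2}\le1/n$. ∎

## 4. Relation to reported experiments

We report no new experiments. Several observations of Qiu and Suda (2020) agree qualitatively with the theorems, although their training runs are longer than our bounds cover.

For a regular initialization, Theorem 2.1 needs the update between synchronizations to satisfy $1/m\ll\varepsilon\ll1$. The lower limit is necessary. When $m\varepsilon\to0$, most weights have no neighbor within $2\varepsilon$, so they keep their ranks and do not move. Qiu and Suda report degraded accuracy at period $1$ and sharp fluctuations around synchronizations at period $2000$. The window widens with $m$, and they also find that LaPerm improves relative to ordinary optimizers as the network grows.

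Sparse initializations have an atom at zero and are not compatible with sorting in our sense. They can still learn from large updates, and the same authors find that long periods work best for them. Sparse reshuffling lets these initializations follow small updates as well.

## 5. Discussion and future work

### 5.1. Limits of the results

Some restriction on the complexity of the updates is needed. The update $\delta=\varepsilon\tanh(W_0)$ preserves every ordering, so sorting erases it completely. Some restriction on $T\varepsilon$ is needed as well, since bounded weights cannot move indefinitely in one direction. We do not describe training after typical weights have moved by their own size.

Theorem 2.3 concerns a fixed number of steps and requires a Lipschitz activation derivative. Theorems 2.2 and 2.4 allow ReLU and polynomially many steps, but their polynomial bounds use rounded keys and random tie-breaking. Whether exact sorting satisfies the same bounds remains open. Theorem 2.4 is proved in the kernel regime, and we have not optimized the error exponents.

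### 5.2. The algorithmic implementation

With SGD and a synchronization after every step, sparse reshuffling needs neither an inner loop nor a second set of weights. It applies to binary, ternary and other quantized laws, and it rewires about $\sqrt n$ of the $n$ inputs of each neuron per step. Its behavior at practical widths remains to be tested.

## 6. Conclusion

In a wide network, rearranging the initial weights of each neuron can reproduce gradient training, including feature learning. Sorting finds the required rearrangement for the standard initializations, and sparse reshuffling finds it for discrete ones. Universal approximation by permutation is therefore achieved by an explicit training algorithm, in every dimension.
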